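\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\sF}{\mathsf F}
\newcommand{\sJ}{\mathsf J}
\newcommand{\se}{\mathsf e}
\newcommand{\sd}{\mathsf d}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{abstract}
We study compositional abstractions for networks of general Markov decision processes whose internal inputs carry Gaussian noise and whose dynamics and outputs may be discontinuous. Each subsystem is compared with its finite or infinite abstraction through a bounded local certificate, called a conditional simulation function. Under a small-gain condition on the spectral norm of the signed interconnection matrix, every abstract policy can be refined so that the expected output error, averaged over the subsystems, is at most proportional to the local and initial errors, uniformly in time and in the number $N$ of subsystems. At each time, the probability of exceeding this bound by a fixed margin is exponentially small in $N$. The refinement is centralized, and drives the abstraction with the innovation process of a Bayes filter. For subsystems with bounded measurable drifts and outputs, finite input sets and additive Gaussian noise, the same condition gives two-sided finite abstractions whose local size depends on neither $N$ nor the horizon. We then prove that $\delta$-lifted relations cannot give such a result. There are relay networks of arbitrarily small spectral norm for which any finite Markov chain that attains a small constant error through a step-by-step coupling needs $(cN)^{N/4}$ states at a horizon logarithmic in $N$, and $e^{\Omega(N^2)}$ states if the error must be small at all times. On these networks, our refinement attains any fixed accuracy with a constant number of states per subsystem.
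\end{abstract}

\title[Compositional Abstraction via a Spectral Small-Gain Condition]{Compositional Abstraction of General MDPs with Gaussian Input Noise via a Spectral Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} A compositional abstraction replaces each subsystem of a network by a simpler model, and must then show that the local errors stay small once the loop is closed. Lavaei, Soudjani and Zamani~\cite{LSZ19} did this for general Markov decision processes (gMDPs) by means of $\delta$-lifted relations, in which concrete and abstract noises may be coupled in any way. If the $i$th subsystem satisfies an $(\epsilon_i,\delta_i)$-relation and the interconnection respects the relations on internal inputs, then the network satisfies a relation with $\delta=1-\prod_i(1-\delta_i)$. The failure bound over $T_d$ steps is small only if $T_d\sum_i\delta_i$ is small. Two questions remain. Which property of the interconnection keeps the error small regardless of size and horizon, for subsystems as general as gMDPs? And can a freely chosen lifting always certify it?

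The difficulty comes from discontinuities. Suppose that outputs are fed back as $w=My$. In a Lipschitz subsystem, an input error $u$ causes a mean-square output error of order $u^2$. Errors can then be propagated with the spectral norm $\|M\|$, which benefits from cancellations between signs. A noisy relay, in contrast, flips with probability of order $u$, so its mean-square error is of order $u$. The usual coupling argument must then propagate first moments through the matrix $(|M_{ij}|)$. For a normalized Hadamard matrix of order $N$, this matrix has spectral radius $\sqrt N$, although $\|M\|=1$. We show that liftings cannot overcome this obstacle, and that another kind of refinement does.

{\bf Related literature.} Finite abstractions of stochastic systems over continuous spaces were developed in~\cite{APLS08}; see~\cite{LSAZ22} for a survey. Relations based on $\delta$-lifting were introduced for single gMDPs in~\cite{HSA17}, and the choice of lifting for linear systems is studied in~\cite{HH22}. For networks, the error bound of~\cite{SAM15} grows with the size and the horizon. Simulation functions are composed through nonnegative gains in~\cite{LSZ20}. The dissipativity condition of~\cite{LSZ18} does exploit signs, but it needs a quadratic supply rate, which meets the obstacle just described. A similar distinction is known for spin systems. Coupling proofs of rapid mixing use norms of a nonnegative dependency matrix~\cite{DGJ09}, whereas functional inequalities give spectral conditions on the signed interactions of Ising models~\cite{EKZ22}. Those results concern uncontrolled chains and do not refine policies.

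{\bf Our Contributions.} We consider gMDPs with Gaussian noise on their internal inputs, and we measure the output error on average over the subsystems. First, we introduce bounded local certificates, called conditional simulation functions. A $\delta$-lifted relation for \emph{equal} noisy internal inputs gives such a certificate, provided that the output mismatch is bounded and that the relation is regained with probability bounded below after a failure (Proposition~\ref{prop:local}). Second, we prove that these certificates compose under a small-gain condition on $\|M\|$, with an error bound that is uniform in the size, the horizon and the policy (Theorem~\ref{thm:main}). Third, we deduce that the usual finite MDPs are accurate in both directions for weakly coupled systems with bounded measurable drifts and outputs (Theorem~\ref{thm:finite}). Finally, we give networks covered by these results on which lifted relations need polynomially many abstract states per subsystem for a logarithmic horizon, and exponentially many for very long horizons (Theorem~\ref{thm:lower}). This lower bound also holds for monolithic abstractions.

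{\bf Recent Works.} Compositional bisimulations under incremental stability in moments are constructed in~\cite{SBS26}, and factored abstractions are learned from data in~\cite{NMSA26}. We know of no earlier refinement theorem under a spectral condition for discontinuous subsystems, and of no comparable lower bound for lifted relations. Several of our tools come from elsewhere. Relating a state to a distribution goes back to~\cite{Seg95}, and the difference between our refinement and a lifting is that between causal and bicausal couplings~\cite{BBLZ17}. Our certificate uses Marton's conditional transport cost~\cite{Mar96}. The innovation process is classical~\cite{FKK72}, and its use as a coupling is familiar from F\"ollmer's drift~\cite{Leh13}. Exponential overlaps of two replicas appear in~\cite{Tal96,IS03}. The square-root growth of disagreements behind our lower bound was observed for binary neural networks in~\cite{VS98}. The main new step is a functional of the filter that contracts from one time to the next under every policy.

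{\bf Organization.} Section~\ref{sec:model} fixes the model, and Section~\ref{sec:local} introduces the local certificates. Section~\ref{sec:network} contains the composition theorem, which Section~\ref{sec:finite} applies to finite abstractions. Section~\ref{sec:case} treats the relay network and the lower bound. Proofs are collected in the Appendix.

\section{General Markov Decision Processes}\label{sec:model}

\subsection{Preliminaries and Notations}
All spaces are standard Borel, and all maps and kernels are measurable. In particular, kernels have measurable disintegrations~\cite{Kal21}. We write $\N=\{0,1,\ldots\}$, and $[x_1;\ldots;x_N]$ for a stacked vector. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\xi\|_{L^2}=(\E\xi^2)^{1/2}$. Gaussian laws are denoted by $\mathcal N$, and $\Phi$ is the standard normal distribution function. For vectors with $N$ blocks, we set
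\[
\sd(y,\hat y):=\frac1N\sum_{i=1}^N\|y_i-\hat y_i\|.
\]

\subsection{gMDPs with Gaussian Input Noise}
As in~\cite{LSZ19}, a gMDP $\Sigma=(X,W,U,\pi,T,Y,h)$ has a state space $X$, internal and external input spaces $W$ and $U$, an initial law $\pi$, a transition kernel $T(\cdot\,|\,x,w,\nu)$, and an output map $h:X\to Y$. We take $W=\R^p$ and $Y=\R^q$.

\begin{definition}
A gMDP has \emph{input noise of level $\sigma>0$} if there is a kernel $K$, called its \emph{core}, such that
\[
T(\cdot\,|\,x,w,\nu)=\E\,K(\cdot\,|\,x,w+\sigma\varsigma,\nu),\qquad\varsigma\sim\mathcal N(0,I).
\]
\end{definition}

We denote the noisy internal input by $\omega=w+\sigma\varsigma$. The core need not be continuous in any argument, it may contain further noise of any kind, and $X$ may be finite, continuous or hybrid. A gMDP with input noise of some level also has input noise of every smaller level, since part of the noise can be moved into the core.

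\section{Conditional Simulation Functions based on Lifting}\label{sec:local}

Our local certificate measures the mismatch between two states as it appears to an observer who sees only the abstract successor.

\begin{definition}\label{def:csf}
Let $\Sigma$ and $\widehat\Sigma$ have the same spaces $W$ and $Y$, and input noise of level $\sigma$ with cores $K$ and $\hat K$. A function $V:X\times\hat X\to[0,1]$ is a \emph{conditional simulation function} (CSF) at level $\sigma$, with constants $\ell>0$ and $\rho,\kappa,\psi\ge0$, if there are an interface $\nu=\nu(x,\hat x,\hat\nu)$ and a kernel $\mathscr L(\cdot\,|\,x,\hat x,\omega,\hat\omega,\hat\nu)$ coupling $K(\cdot\,|\,x,\omega,\nu)$ with $\hat K(\cdot\,|\,\hat x,\hat\omega,\hat\nu)$ such that, for all arguments and for $(x',\hat x')\sim\mathscr L$,
\begin{align}
\|h(x)-\hat h(\hat x)\|&\le\ell\,V(x,\hat x),\label{eq:out}\\
\big\|\E[V(x',\hat x')\,|\,\hat x']\big\|_{L^2}&\le\rho\,V(x,\hat x)+\kappa\|\omega-\hat\omega\|+\psi.\label{eq:csf}
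\end{align}
\end{definition}

Without the conditional expectation, \eqref{eq:csf} would be a mean-square estimate, whose left side is at least of order $|\omega-\hat\omega|^{1/2}$ for a relay. The next lemma shows that conditioning restores a linear gain.

\begin{lemma}\label{lem:gauss}
There is a coupling $(\xi,\hat\xi)$ of $\mathcal N(z,\sigma^2I)$ and $\mathcal N(\hat z,\sigma^2I)$, measurable in $(z,\hat z)$, such that
\[
\big\|\PP(\xi\ne\hat\xi\,|\,\hat\xi)\big\|_{L^2}=\big\|\PP(\xi\ne\hat\xi\,|\,\xi)\big\|_{L^2}=\varrho(\|z-\hat z\|/\sigma),
\]
where $\varrho(0)=0$, $\varrho$ is $1/\sqrt2$-Lipschitz, and $\varrho(t)^2\le2\Phi(t/2)-1$.
\end{lemma}

It therefore suffices to compare two subsystems when they receive the same noisy input.

\begin{proposition}\label{prop:local}
Let $\Sigma$ and $\widehat\Sigma$ have input noise of level $\sqrt2\sigma$, with cores $K^\circ$ and $\hat K^\circ$. Fix an interface $\nu(x,\hat x,\hat\nu)$ and a kernel $\mathscr L^\circ$ coupling $K^\circ(\cdot\,|\,x,\omega,\nu)$ with $\hat K^\circ(\cdot\,|\,\hat x,\omega,\hat\nu)$.
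\begin{itemize}
\item[(a)] Suppose that $V:X\times\hat X\to[0,1]$ satisfies \eqref{eq:out}, and that $\|V(x',\hat x')\|_{L^2}\le\rho V(x,\hat x)+\psi$ under $\mathscr L^\circ$ for all arguments. Then $V$ is a CSF at level $\sigma$ with $\kappa=1/(\sqrt2\sigma)$.
\item[(b)] Suppose that $\|h(x)-\hat h(\hat x)\|$ is at most $\ell$ everywhere, and at most $\epsilon\le\ell$ on a relation $\mathscr R$. Suppose also that $\mathscr L^\circ(\mathscr R)\ge1-\delta$ whenever $(x,\hat x)\in\mathscr R$, and $\mathscr L^\circ(\mathscr R)\ge\alpha$ otherwise. Then (a) applies with
\[
V=\max\{\epsilon/\ell,\one_{\mathscr R^c}\},\qquad\rho=\sqrt{1-\alpha},\qquad\psi=\epsilon/\ell+\sqrt\delta.
\]
\end{itemize}
\end{proposition}

\begin{example}
Let $x'$ be the projection of $f(x,\nu)+w+\sqrt3\sigma\varsigma$ onto a compact convex set $X$ of diameter $D$, where $f(\cdot,\nu)$ is $\theta$-Lipschitz with $\theta<1$. Let $h$ have a range of diameter $\ell_0$ and be constant on the cells of a finite partition of mesh $\beta$. The abstraction follows the same dynamics and then applies the map $\Pi$ to representative points. Put $c=\sigma(1-\theta)$ and
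\[
V(x,\hat x)^2=\frac{c\,\one\{\Pi x\ne\hat x\}+\|x-\hat x\|}{c+D}.
\]
The maximal reflection coupling of $\mathcal N(z,\sigma^2I)$ and $\mathcal N(\hat z,\sigma^2I)$ has $\E\|\xi-\hat\xi\|=\|z-\hat z\|$ and $\PP(\xi\ne\hat\xi)\le\|z-\hat z\|/(\sigma\sqrt{2\pi})$; see~\cite{EM19}. With $\nu=\hat\nu$, it gives $\E V(x',\hat x')^2\le\frac{1+\theta}2V(x,\hat x)^2+\beta/D$. Hence Proposition~\ref{prop:local}(a) applies with $\rho^2=(1+\theta)/2$, $\psi^2=\beta/D$ and $\ell=\ell_0\sqrt{1+D/c}$.
\end{example}

\section{Interconnected gMDPs and the Spectral Small-Gain Theorem}\label{sec:network}

\subsection{Interconnected gMDPs}
Consider gMDPs $\Sigma_1,\ldots,\Sigma_N$ and a map $g=[g_1;\ldots;g_N]$ from $\prod_iX_i$ to $\prod_iW_i$. The interconnection $\mathcal I_g(\Sigma_1,\ldots,\Sigma_N)$ has initial law $\pi=\prod_i\pi_i$, output $y=h(x)=[h_1(x_1);\ldots;h_N(x_N)]$, and kernel
\[
T(\cdot\,|\,x,\nu)=\prod_{i=1}^NT_i(\cdot\,|\,x_i,g_i(x),\nu_i).
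\]
The main case is $g=Mh$ for a real matrix $M$. Policies may be centralized, randomized and history dependent.

\begin{definition}\label{def:ref}
Let $\Sigma$ and $\widehat\Sigma$ be interconnected gMDPs. A \emph{refinement} of $\widehat\Sigma$ on $\Sigma$ is a randomized device with memory that, at each time $k$, reads $x(k)$, emits $\hat x(k)$, receives $\hat\nu(k)$, and applies an input $\nu(k)$ to $\Sigma$. Whenever $\hat\nu$ is computed from the emitted states by a policy of $\widehat\Sigma$, the process $(\hat x,\hat\nu)$ must have exactly the law that this policy induces on $\widehat\Sigma$.
\end{definition}

A refinement thus turns every abstract policy into a concrete one, and couples the two closed loops.

\subsection{Compositional Abstractions for Interconnected gMDPs}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma=\mathcal I_g(\Sigma_1,\ldots,\Sigma_N)$ and $\widehat\Sigma=\mathcal I_{\hat g}(\widehat\Sigma_1,\ldots,\widehat\Sigma_N)$. Suppose that each pair $\Sigma_i,\widehat\Sigma_i$ has a CSF $V_i$ at level $\sigma$ with constants $(\ell,\rho,\kappa,\psi_i)$. Let a matrix $M$ and a number $\mu\in(0,\sigma]$ satisfy
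\begin{equation}\label{eq:gain}
\ell\|M\|\le\mu,\qquad\lambda:=e^{\mu/\sigma}(\rho+\kappa\mu)<1.
\end{equation}
Put $r(x,\hat x)=g(x)-\hat g(\hat x)-M(h(x)-\hat h(\hat x))$, and let $\psi\ge0$ satisfy
\begin{equation}\label{eq:psi}
\frac1N\sum_{i=1}^N\big(\psi_i+\min\{1,\kappa\|r_i(x,\hat x)\|\}\big)^2\le\psi^2\qquad\text{for all }x,\hat x.
\end{equation}
Let $\pi$ and $\hat\pi$ have a coupling under which $\frac1N\sum_iV_i^2\le\eta_0^2$ almost surely, and define
\[
\eta:=\frac{e^{\mu/\sigma}\psi}{1-\lambda},\qquad\eta_k:=\big(\lambda^k\eta_0^2+(1-\lambda^k)\eta^2\big)^{1/2}.
\]
Then there is a refinement of $\widehat\Sigma$ on $\Sigma$, applying the local interfaces, such that for every abstract policy, every $k\in\N$ and every $a\ge0$,
\begin{align}
\E\,\sd(y(k),\hat y(k))&\le\ell\eta_k,\label{eq:mean}\\
\PP\{\sd(y(k),\hat y(k))\ge\ell a\}&\le\exp\Big(-\frac\mu\sigma N(a^2-\eta_k^2)\Big).\label{eq:tail}
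\end{align}
\end{theorem}

If $g=Mh$ and $\hat g=M\hat h$, then $r=0$ and $\psi$ can be taken as the root mean square of the $\psi_i$. The residual $r$ allows, for instance, quantized internal inputs. The choice $\eta_0=1$ is always admissible.

The theorem yields a closeness guarantee of the form used in~\cite{HSA17,LSZ19}. For an event $\mathsf A\subseteq Y^{T_d+1}$, let $\mathsf A^\epsilon$ be its open $\epsilon$-neighborhood in the metric $\max_{k\le T_d}\sd$, and let $\mathsf A^{-\epsilon}$ be the complement of $(\mathsf A^c)^\epsilon$. If $\eta_0\le\eta<\epsilon/\ell$, then \eqref{eq:tail} and a union bound give
\begin{gather*}
\PP\{\hat y\in\mathsf A^{-\epsilon}\}-\gamma\le\PP\{y\in\mathsf A\}\le\PP\{\hat y\in\mathsf A^{\epsilon}\}+\gamma,\\
\gamma=(T_d+1)\exp\Big(-\frac\mu\sigma N\big(\epsilon^2/\ell^2-\eta^2\big)\Big).
\end{gather*}
For fixed local constants, $\gamma$ decreases as the network grows.

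\begin{remark}\label{rem:idea}
The construction is as follows when $r=0$. We realize the concrete input noise as the endpoint of a Brownian motion $B$, and let a filter observe $\tau M(y-\hat y)/\sigma+B_\tau$ for $\tau\in[0,1]$. The endpoint of the innovation process serves as the abstract noise. It has exactly the required law, and
\[
\omega-\hat\omega=M\int_0^1\E[y-\hat y\,|\,\cF_\tau]\,d\tau,
\]
where $\cF_\tau$ is the information of the filter. The subsystems therefore feel only the conditional mean of the output error. If each relay disagrees with its abstraction with conditional probability $u$, this mean has norm $u\sqrt N$, whereas the error itself has root-mean-square norm $\sqrt{uN}$. The work in the proof is to show that the filter does not learn too much about where the disagreements are.
\end{remark}

\begin{remark}\label{rem:sharp}
Condition \eqref{eq:gain} can be within a constant factor of the true threshold. Take $x_i(k+1)=w_i(k)-\mu/2\pm\beta+\varsigma_i(k)$ and $y_i=\one\{x_i>0\}$, with standard normal noises and initial states, and with $M_{ij}=\mu/N$ for all $i,j$. The sign is $+$ in $\Sigma$ and $-$ in $\widehat\Sigma$. By Lemma~\ref{lem:gauss}, $\one\{x_i\ne\hat x_i\}$ is a CSF at level $1/\sqrt2$ with constants $(1,0,1,2\beta)$. The theorem thus gives an error $O(\beta)$ for $\mu\le0.49$.

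If $\mu>\sqrt{2\pi}$, the map $u\mapsto\Phi(\mu u)-\frac12$ has a fixed point $u_*>0$. As $N\to\infty$, the average outputs at time $k$ converge in probability to $\frac12\pm u_k$, where $u_0=0$ and $u_{k+1}=\Phi(\mu u_k+\beta)-\frac12$. For every $\beta>0$, the sequence $u_k$ increases to a limit above $u_*$. So no coupling has an expected error below $2u_*$ uniformly in $N$ and $k$.
\end{remark}

\section{Construction of Finite Abstractions for Discontinuous Systems}\label{sec:finite}

Consider the network with $w=My$ and subsystems
\begin{equation}\label{eq:class}
\Sigma_i:\left\{\begin{array}{l}x_i(k+1)=f_i(x_i(k),\nu_i(k))+w_i(k)+\varsigma_i(k),\\ y_i(k)=h_i(x_i(k)),\end{array}\right.
\end{equation}
where $x_i\in\R^{n_i}$, the sets $U_i$ are finite, and the noises are independent with law $\mathcal N(0,I)$. Any nondegenerate local covariance can be brought to this form by a change of coordinates. We assume that $\|f_i(x,\nu)-f_i(\bar x,\nu)\|\le F$ for all $x,\bar x,\nu$, and that $h_i(\R^{n_i})\cup\{0\}$ has diameter at most $\ell$. No continuity is assumed.

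\subsection{Construction of Finite Abstractions}
Fix $\beta\in(0,1]$. Choose a finite partition of $\R^{n_i}$, with one representative in each cell, such that the map $\Pi_i$ to representatives satisfies
\begin{equation}\label{eq:cells}
\|f_i(x,\nu)-f_i(\Pi_ix,\nu)\|\le\beta,\qquad\|h_i(x)-h_i(\Pi_ix)\|\le\ell\beta
\end{equation}
for all $x$ and $\nu$. Such a partition is obtained by pulling back grids on the bounded ranges of $h_i$ and $f_i(\cdot,\nu)$. The abstraction $\widehat\Sigma_i$ is
\[
\hat x_i(k+1)=\Pi_i\big(f_i(\hat x_i(k),\hat\nu_i(k))+\hat w_i(k)+\hat\varsigma_i(k)\big),\qquad\hat y_i(k)=h_i(\hat x_i(k)),
\]
with $\hat U_i=U_i$, standard normal noise, and the image of $\pi_i$ under $\Pi_i$ as its initial law. We connect the abstractions by $\hat w_i=\Pi_i^w((M\hat y)_i)$. Here $\Pi_i^w$ rounds the ball of radius $1/\beta$ to a finite set with error at most $\beta$, and sends all other points to $0$. The numbers of states and inputs of $\widehat\Sigma_i$ can thus be bounded in terms of $\beta$, $F$, $|U_i|$ and the dimensions of $\Sigma_i$ alone.

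\subsection{Establishing Refinements in Both Directions}

\begin{theorem}\label{thm:finite}
For the networks above, put $\rho=\min\{F,(2\Phi(F/\sqrt2)-1)^{1/2}\}$. Suppose that $\mu>0$ satisfies
\[
\ell\|M\|\le\mu,\qquad\lambda:=e^{\sqrt2\mu}(\rho+\mu)<1,
\]
and let $\eta=4\beta e^{\sqrt2\mu}/(1-\lambda)$. Then there are a refinement of $\widehat\Sigma$ on $\Sigma$ and a refinement of $\Sigma$ on $\widehat\Sigma$, both with $\nu=\hat\nu$, such that for every policy, every $k\in\N$ and every $a\ge0$,
\[
\E\,\sd(y(k),\hat y(k))\le\ell\eta,\qquad\PP\{\sd(y(k),\hat y(k))\ge\ell a\}\le e^{-\sqrt2\mu N(a^2-\eta^2)}.
\]
\end{theorem}

Since $\rho<1$, the condition on $\lambda$ holds for some $\mu>0$ depending only on $F$.

The two directions together give near-optimal synthesis. Let a stage reward $R(y,\nu)$ be $1$-Lipschitz in $y$ with respect to $\sd$. Each refinement changes the expected reward at any time by at most $\ell\eta$. Over any horizon, the optimal expected average rewards of the two networks therefore differ by at most $\ell\eta$, and refining an optimal abstract policy loses at most $2\ell\eta$.

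\begin{remark}\label{rem:local}
Stationary local policies $\hat\nu_i=u_i(\hat x_i)$ can be implemented without a filter, provided that $F$ bounds the diameter of $f_i(\R^{n_i}\times U_i)$. One simply applies $\nu_i=u_i(\Pi_ix_i)$. The closed-loop drifts $f_i(x,u_i(\Pi_ix))$ satisfy our assumptions with the same partitions, so Theorem~\ref{thm:finite} compares the two closed loops directly.
\end{remark}

\section{Case Study}\label{sec:case}

Consider $N=2n$ scalar subsystems without external inputs, with $x(0)=0$ and
\begin{equation}\label{eq:relay}
x_i(k+1)=f_i(x_i(k))+(My(k))_i+\varsigma_i(k),\qquad y_i(k)=\one\{x_i(k)>0\}.
\end{equation}
The noises are independent and standard normal. We take $f_i=0$ for $i\le n$ and $f_i(x)=\arctan(x)/(4\pi)$ for $i>n$. The last $n$ rows of $M$ vanish, and $\|M\|\le1/4$.

Theorem~\ref{thm:finite} applies with $\ell=1$ and $F=\rho=\mu=1/4$, which gives $\lambda<0.713$ and $\eta\le20\beta$. Condition \eqref{eq:cells} can be met with $2\lceil1/(8\beta)\rceil$ cells. For example, with $\beta=1/2000$, each local abstraction has at most $500$ states. The expected fraction of wrong outputs is then at most $1\%$, for every $N$ and at every time. This fraction stays below $2\%$ throughout $[0,T_d]$ with probability at least $1-(T_d+1)e^{-N/10^4}$.

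\subsection{Comparison}
We compare this with everything that can be certified by coupling the transitions one step at a time.

\begin{definition}
A \emph{stepwise coupling} of two gMDPs without inputs is a joint law of $(x,\hat x)$ with initial marginals $\pi$ and $\hat\pi$ such that, given both trajectories up to time $k$, the states $x(k+1)$ and $\hat x(k+1)$ have marginal laws $T(\cdot\,|\,x(k))$ and $\hat T(\cdot\,|\,\hat x(k))$.
\end{definition}

Independent noises, shared noises and state-dependent liftings all give stepwise couplings. The refinement of Theorem~\ref{thm:main} need not give one. Its abstract transition has the correct law given the abstract past, which is all that a policy needs, but possibly not given the concrete state as well.

\begin{theorem}\label{thm:lower}
For every $\mu\in(0,1/4]$, there are $c>0$ and $N_0$ such that, for every even $N\ge N_0$, some network \eqref{eq:relay} with $\|M\|\le\mu$ has the following property. Let $\widehat\Sigma$ be any Markov chain with $S$ states and outputs in $\R^N$, and let $T_d$ be an integer with $2\log_2N\le T_d\le e^{cN}$. If some stepwise coupling satisfies $\E\,\sd(y(T_d),\hat y(T_d))\le c$, then
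\begin{equation}\label{eq:lower}
S\ge\big(c\max\{N,T_d\}\big)^{N/4}.
\end{equation}
In particular, $S\ge e^{\Omega(N^2)}$ if the expected error is at most $c$ at all times.
\end{theorem}

For systems without inputs, $\widehat\Sigma\preceq_\epsilon^\delta\Sigma$ in the sense of~\cite{HSA17,LSZ19} means the following. There is a relation on which $\|y-\hat y\|\le\epsilon$, and it receives probability at least $1-\delta$ from a coupling of the initial laws and from a coupling of the transitions of each related pair. Using independent transitions outside the relation produces a stepwise coupling. After the abstract outputs are projected onto $[0,1]^N$, its expected error at time $T_d$ is at most $\epsilon/\sqrt N+(T_d+1)\delta$. So \eqref{eq:lower} holds for every such relation with $\epsilon\le c\sqrt N/2$ and $(T_d+1)\delta\le c/2$.

If $\widehat\Sigma$ is a product of $N$ local abstractions, one of them must then have at least $(c\max\{N,T_d\})^{1/4}$ states. By Theorem~\ref{thm:finite}, $O(1/c)$ states per subsystem suffice for expected error $c$ at all times.

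\section{Discussion}
For gMDPs with Gaussian input noise and bounded local certificates, a spectral small-gain condition controls the average abstraction error uniformly in the size, the horizon and the policy, without any continuity. Lifted relations miss this property, however the relation and the lifting are chosen.

The results have limits. They do not bound the error of an individual subsystem, and they do not reduce the cost of centralized synthesis on the product abstraction. Outside the setting of Remark~\ref{rem:local}, the refinement runs a filter on the whole network, for which we claim no efficient implementation. The lower bound concerns abstractions with fixed transition probabilities, and not interval MDPs. Non-Gaussian input noise and efficient approximations of the filter are left open.

\section{Appendix}

\begin{proof}\textbf{(Lemma~\ref{lem:gauss})}
Let $p$ and $\hat p$ be the two densities. Put the mass $\min\{p,\hat p\}$ on the diagonal, and couple the remainders, which are mutually singular, independently. Then $\PP(\xi\ne\hat\xi\,|\,\hat\xi)=(1-p/\hat p)_+(\hat\xi)$. This variable has the law of $(1-\Lambda_t)_+$, where $t=\|z-\hat z\|/\sigma$, $\Lambda_t=e^{tG-t^2/2}$ and $G\sim\mathcal N(0,1)$. By symmetry, so does $\PP(\xi\ne\hat\xi\,|\,\xi)$.

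Put $\varrho(t)=\|(1-\Lambda_t)_+\|_{L^2}$. Then $\varrho(t)^2\le\E(1-\Lambda_t)_+=2\Phi(t/2)-1$. The map $t\mapsto(1-\Lambda_t)_+$ is absolutely continuous on $[0,\infty)$, with derivative $-(G-t)\Lambda_t\one\{G<t/2\}$. Since $\Lambda_t\le1$ on $\{G<t/2\}$, the second moment of this derivative is at most
\[
\E\big[(G-t)^2\Lambda_t\one\{G<t/2\}\big]=\E\big[G^2\one\{G<-t/2\}\big]\le\tfrac12.
\]
Minkowski's integral inequality gives the Lipschitz bound.
\end{proof}

\begin{proof}\textbf{(Proposition~\ref{prop:local})}
The core of $\Sigma$ at level $\sigma$ is $K(\cdot\,|\,x,\omega,\nu)=\E K^\circ(\cdot\,|\,x,\omega+\sigma\varsigma,\nu)$, and likewise for $\widehat\Sigma$. Draw $(\xi,\hat\xi)$ from Lemma~\ref{lem:gauss} with means $\omega$ and $\hat\omega$, and use them as the inputs of $K^\circ$ and $\hat K^\circ$. Couple the successors by $\mathscr L^\circ$ if $\xi=\hat\xi$, and independently otherwise. Then
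\[
V(x',\hat x')\le V(x',\hat x')\one\{\xi=\hat\xi\}+\one\{\xi\ne\hat\xi\}.
\]
The first term has $L^2$ norm at most $\rho V(x,\hat x)+\psi$. Given $(\xi,\hat\xi)$, the law of $\hat x'$ depends only on $\hat\xi$, so $\PP(\xi\ne\hat\xi\,|\,\hat\xi,\hat x')=\PP(\xi\ne\hat\xi\,|\,\hat\xi)$. The latter has $L^2$ norm at most $\|\omega-\hat\omega\|/(\sqrt2\sigma)$. Conditional expectation contracts $L^2$, and (a) follows.

For (b), we have $\|V(x',\hat x')\|_{L^2}\le\epsilon/\ell+\mathscr L^\circ(\mathscr R^c)^{1/2}$. The last term is at most $\sqrt\delta$ on $\mathscr R$. Outside $\mathscr R$, where $V=1$, it is at most $\sqrt{1-\alpha}$.
\end{proof}

{\bf A two-replica functional.} Let $a$ be a bounded random vector in $\R^d$, and let $\cG$ be a $\sigma$-algebra. A tilde denotes a conditionally independent copy given $\cG$; several vectors are copied jointly. Put $\se(a)=(a^{\otimes j}/\sqrt{j!})_{j\ge0}$, which lies in the Hilbert space $\bigoplus_j(\R^d)^{\otimes j}$ and satisfies $\langle\se(a),\se(\tilde a)\rangle=e^{\langle a,\tilde a\rangle}$. Define
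\begin{gather*}
\sF(a|\cG):=\big(\E[e^{\langle a,\tilde a\rangle}|\cG]\big)^{1/2}=\big\|\E[\se(a)|\cG]\big\|,\\
\sJ(a|\cG):=\log\E\,\sF(a|\cG).
\end{gather*}

\begin{lemma}\label{lem:J}
The following statements hold for bounded random vectors.
\begin{itemize}
\item[(i)] $\exp(\frac12\|\E[a|\cG]\|^2)\le\sF(a|\cG)\le\E[\exp(\frac12\|a\|^2)|\cG]$.
\item[(ii)] $\sJ(Aa|\cG)\le\sJ(a|\cG)$ for every constant matrix with $\|A\|\le1$. Also, $\sJ(a|\cG)\le\sJ(v|\cG)$ if the blocks of $a$ satisfy $\|a_i\|\le v_i$.
\item[(iii)] $\sJ(a|\cG)\le\sJ(a|\cG')$ if $\cG\subseteq\cG'$.
\item[(iv)] $\sJ(\cdot\,|\cG)$ is convex.
\item[(v)] Let $Z_\tau=\tau m+B_\tau$ for $\tau\in[0,1]$, where $B$ is a standard Brownian motion independent of $\cG\vee\sigma(a,m)$. Then $\sJ(a\,|\,\cG\vee\sigma(Z))\le\sJ([a;m]\,|\,\cG)$.
\item[(vi)] $\log\E e^{\langle a,z\rangle}\le\sJ(a|\cG)+\frac12\|z\|^2$ for every constant vector $z$.
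\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (iii) follow from Jensen's inequality and $\|\se(a)\|=e^{\|a\|^2/2}$. In (ii), the first claim holds because $\se(Aa)=(\bigoplus_jA^{\otimes j})\se(a)$ and this operator is a contraction. The second holds because $\langle a,\tilde a\rangle\le\langle v,\tilde v\rangle$. For (vi), apply the Cauchy--Schwarz inequality to $\E[e^{\langle a,z\rangle}|\cG]=\langle\E[\se(a)|\cG],\se(z)\rangle$.

For (iv), let $\theta_1,\theta_2\ge0$ have sum one. The matrix $[\sqrt{\theta_1}I,\sqrt{\theta_2}I]$ has norm one and maps $\bar a=[\sqrt{\theta_1}a_1;\sqrt{\theta_2}a_2]$ to $\theta_1a_1+\theta_2a_2$. H\"older's inequality gives $\sF(\bar a|\cG)\le\sF(a_1|\cG)^{\theta_1}\sF(a_2|\cG)^{\theta_2}$. Take expectations, use H\"older's inequality again, and apply (ii).

For (v), the bridge $Z_\tau-\tau Z_1=B_\tau-\tau B_1$ is independent of $\cG\vee\sigma(a,m,Z_1)$, so it suffices to condition on $Z_1$. Put $\Lambda_m(z)=e^{\langle m,z\rangle-\|m\|^2/2}$. Given $\cG$, the variable $Z_1$ has density $q(z)=\E[\Lambda_m(z)|\cG]$ with respect to $\mathcal N=\mathcal N(0,I)$. By Bayes' rule, $\sF(a\,|\,\cG\vee\sigma(Z))$ is the value of $\|\E[\se(a)\Lambda_m(z)|\cG]\|/q(z)$ at $z=Z_1$. Hence
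\begin{align*}
\E\big[\sF(a\,|\,\cG\vee\sigma(Z))\,\big|\,\cG\big]
&=\int\big\|\E[\se(a)\Lambda_m(z)|\cG]\big\|\,\mathcal N(dz)\\
&\le\Big(\E\Big[e^{\langle a,\tilde a\rangle}\int\Lambda_m\Lambda_{\tilde m}\,d\mathcal N\,\Big|\,\cG\Big]\Big)^{1/2}.
\end{align*}
The inner integral equals $e^{\langle m,\tilde m\rangle}$, so the right side is $\sF([a;m]\,|\,\cG)$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
Put $b=\mu/\sigma\in(0,1]$, $s=2b$ and $t=\sqrt{s-b^2}$. Since $t^2=1-(1-b)^2\ge1-e^{-2b}$, we have
\begin{equation}\label{eq:st}
t^2+b^2=s,\qquad e^s-1\le e^{2b}t^2.
\end{equation}

\emph{Step 1: the joint process.} Draw $(x(0),\hat x(0))$ from the given coupling. At each time, the abstract policy draws $\hat\nu(k)$ from the abstract history, using fresh randomness. Each transition will also produce an auxiliary path $Z^k$. Let $\cG_k$ be generated by $\hat x(j),\hat\nu(j)$ for $j\le k$ and by $Z^j$ for $j<k$. Let $\cH_k$ be generated by $\cG_k$ and $x(0),\ldots,x(k)$, and let $P_k$ be the conditional law of $x(k)$ given $\cG_k$.

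We describe one transition, omitting $k$ and writing a prime for time $k+1$. Put
\[
v_i=V_i(x_i,\hat x_i),\qquad\Delta=h(x)-\hat h(\hat x),\qquad m=M\Delta/\sigma.
\]
Then $\|\Delta_i\|\le\ell v_i$ and $\|m\|\le b\sqrt N$. Let $B$ be a standard Brownian motion independent of $\cH_k$, and define
\begin{gather*}
Z_\tau=\tau m+B_\tau,\qquad\cF_\tau=\cG_k\vee\sigma(Z_{\tau'}:\tau'\le\tau),\\
\bar m_\tau=\E[m|\cF_\tau]=\frac{\int m\,e^{\langle m,Z_\tau\rangle-\tau\|m\|^2/2}\,P_k(dx)}{\int e^{\langle m,Z_\tau\rangle-\tau\|m\|^2/2}\,P_k(dx)},\qquad
\hat B_\tau=Z_\tau-\int_0^\tau\bar m_{\tau'}\,d\tau'.
\end{gather*}
The process $\hat B_\tau=B_\tau+\int_0^\tau(m-\bar m_{\tau'})\,d\tau'$ is a continuous $(\cF_\tau)$-martingale with quadratic covariation $\tau I$. By L\'evy's characterization, it is a Brownian motion independent of $\cF_0=\cG_k$. Set $\omega=g(x)+\sigma B_1$ and $\hat\omega=\hat g(\hat x)+\sigma\hat B_1$. Then
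\begin{equation}\label{eq:innov}
\omega-\hat\omega=r(x,\hat x)+\sigma\int_0^1\bar m_\tau\,d\tau.
\end{equation}
Finally, put $\nu_i=\nu_i(x_i,\hat x_i,\hat\nu_i)$, and draw the pairs $(x_i',\hat x_i')$ independently from $\mathscr L_i(\cdot\,|\,x_i,\hat x_i,\omega_i,\hat\omega_i,\hat\nu_i)$.

\emph{Step 2: this process comes from a refinement.} Given $\cH_k$ and $B$, the state $\hat x'$ has law $\prod_i\hat K_i(\cdot\,|\,\hat x_i,\hat\omega_i,\hat\nu_i)$. Since $\hat B_1$ is standard normal and independent of $\cG_k$, the law of $\hat x'$ given $\cG_k$ is $\hat T(\cdot\,|\,\hat x,\hat\nu)$. So $(\hat x,\hat\nu)$ has the abstract closed-loop law. In the same way, since $B_1$ is independent of $\cH_k$, the law of $x'$ given $\cH_k$ is $T(\cdot\,|\,x,\nu)$.

The law of $(x',Z,\hat x')$ given $\cH_k$ is a kernel $Q(\cdot\,|\,x,\hat x,\hat\nu,P_k)$ with first marginal $T(\cdot\,|\,x,\nu)$. The device stores $(x,\hat x,P_k)$, applies $\nu$, and reads the successor $x'$ produced by $\Sigma$. It samples $(Z,\hat x')$ from the disintegration of $Q$ given $x'$. It then takes for $P_{k+1}$ the conditional law of $x'$ given $(Z,\hat x')$ under $\int Q\,P_k(dx)$. Drawing $\hat\nu(k+1)$ does not alter this conditional law. At time $0$, the device uses the two disintegrations of the initial coupling. It thereby realizes the process of Step~1, and it does not depend on the policy.

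\emph{Step 3: the local transitions.} Put $J_k=\sJ(\sqrt s\,v\,|\,\cG_k)$, and define vectors $\chi,\zeta,u\in\R^N$ by
\begin{gather*}
\chi_i=\frac1b\Big\|\Big(\int_0^1\bar m_\tau\,d\tau\Big)_i\Big\|,\qquad\zeta_i=\psi_i+\min\{1,\kappa\|r_i\|\},\\
u=\rho v+\kappa\mu\chi+\zeta.
\end{gather*}
The left side of \eqref{eq:csf} is at most one. Together with \eqref{eq:innov}, this shows that for subsystem $i$ it is at most $u_i$.

Condition on $\cF_1$. Then $\hat x,\hat\nu,\hat\omega$ are fixed, while $u$, $\nu$ and $\omega=g(x)+\sigma(Z_1-m)$ are functions of $x$. The state $\hat x'$ has the same product law for every $x$, so it is independent of $x$. Two conditionally independent copies of $v'$ given $\cG_{k+1}$ can therefore be produced as follows. Draw $x$ and $\tilde x$ independently from the law of $x$ given $\cF_1$, and draw $\hat x'$ independently of both. For each $i$, draw $x_i'$ and $\tilde x_i'$ independently from the two corresponding liftings, conditioned on $\hat x_i'$.

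Given $x$ and $\tilde x$, the pairs $(v_i',\tilde v_i')$ are independent over $i$. Conditioning on $\hat x_i'$ and using the Cauchy--Schwarz inequality, we get $\E[v_i'\tilde v_i'\,|\,\cF_1,x,\tilde x]\le u_i\tilde u_i$. Since $e^{sz}\le1+(e^s-1)z$ for $z\in[0,1]$, \eqref{eq:st} gives
\[
\E\big[\sF(\sqrt s\,v'|\cG_{k+1})^2\,\big|\,\cF_1\big]\le\E\big[e^{(e^s-1)\langle u,\tilde u\rangle}\,\big|\,\cF_1\big]\le\sF(e^btu\,|\,\cF_1)^2.
\]
By Jensen's inequality,
\begin{equation}\label{eq:step}
J_{k+1}\le\sJ(e^btu\,|\,\cF_1).
\end{equation}

\emph{Step 4: contraction.} We bound the three parts of $u$ using Lemma~\ref{lem:J}. We have $m=A(b\Delta/\ell)$ with $A=\ell M/\mu$, and $\|A\|\le1$. By (v), (ii) and \eqref{eq:st},
\begin{equation}\label{eq:one}
\sJ(tv|\cF_1)\le\sJ([tv;m]\,|\,\cG_k)\le\sJ([tv;b\Delta/\ell]\,|\,\cG_k)\le\sJ([tv;bv]\,|\,\cG_k)=J_k.
\end{equation}
Next, $\|\bar m_\tau\|\le b\|\E[v|\cF_\tau]\|$, so that $\|\chi\|\le\int_0^1\|\E[v|\cF_\tau]\|\,d\tau$. By (i), Jensen's inequality in $\tau$, (iii) and \eqref{eq:one},
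\[
e^{\sJ(t\chi|\cF_1)}\le\E e^{t^2\|\chi\|^2/2}\le\int_0^1\E e^{\|\E[tv|\cF_\tau]\|^2/2}\,d\tau\le\int_0^1e^{\sJ(tv|\cF_\tau)}\,d\tau\le e^{J_k}.
\]
Finally, (i), \eqref{eq:psi} and $t^2\le2b$ give $\sJ\big(\frac{e^bt}{1-\lambda}\zeta\,\big|\,\cF_1\big)\le bN\eta^2$. By \eqref{eq:gain},
\[
e^btu=e^b\rho\cdot tv+e^b\kappa\mu\cdot t\chi+(1-\lambda)\cdot\frac{e^bt}{1-\lambda}\zeta
\]
is a convex combination. Thus (iv) and \eqref{eq:step} yield
\[
J_{k+1}\le\lambda J_k+(1-\lambda)bN\eta^2.
\]
By (i), $J_0\le bN\eta_0^2$. Hence $J_k\le bN\eta_k^2$ for all $k$.

\emph{Step 5: the error bounds.} We have $\sd(y,\hat y)\le\frac\ell N\sum_iv_i$. By (i) and Jensen's inequality, $b\,\E\|\E[v|\cG_k]\|^2\le J_k$. So $\frac1N\E\sum_iv_i\le\eta_k$, which proves \eqref{eq:mean}. Apply (vi) to $\sqrt s\,v$ and $z=\sqrt s\,[a;\ldots;a]$ to obtain
\[
\E\exp\Big(2ba\sum_iv_i\Big)\le\exp\big(bN(\eta_k^2+a^2)\big).
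\]
Markov's inequality now gives \eqref{eq:tail}.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:finite})}
Take $\sigma=1/\sqrt2$. The condition $\lambda<1$ forces $\mu<\sigma$. The core of $\Sigma_i$ is $\mathcal N(f_i(x,\nu)+\omega,\sigma^2I)$, and that of $\widehat\Sigma_i$ is the image of $\mathcal N(f_i(\hat x,\nu)+\hat\omega,\sigma^2I)$ under $\Pi_i$. Couple these Gaussians by Lemma~\ref{lem:gauss}, and put $x'=\xi$ and $\hat x'=\Pi_i\hat\xi$. Let
\[
V_i(x,\hat x)=\max\{\beta,\one\{\Pi_ix\ne\hat x\}\}.
\]
Then \eqref{eq:out} holds, and $V_i(x',\hat x')\le\beta+\one\{\xi\ne\hat\xi\}$. By Lemma~\ref{lem:gauss}, the conditional expectation of $V_i(x',\hat x')$, given either $\hat x'$ or $x'$, has $L^2$ norm at most
\[
\beta+\varrho\big(\sqrt2\,\|f_i(x,\nu)-f_i(\hat x,\nu)\|\big)+\|\omega-\hat\omega\|.
\]
The middle term is at most $\beta$ if $\Pi_ix=\hat x$, and it is always at most $\rho$. So $V_i$ is a CSF in both directions, with constants $(\ell,\rho,1,2\beta)$.

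In either direction, the residual is $r_i=\pm\big((M\hat y)_i-\Pi_i^w((M\hat y)_i)\big)$. It satisfies $\min\{1,\|r_i\|\}\le\beta+\beta\|(M\hat y)_i\|$. Since $\|M\hat y\|\le\mu\sqrt N\le\sqrt N$, condition \eqref{eq:psi} holds with $\psi=4\beta$. The coupling $\hat x_i(0)=\Pi_ix_i(0)$ gives $\eta_0=\beta\le\eta$. It remains to apply Theorem~\ref{thm:main} once in each direction.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:lower})}
Constants may depend on $\mu$ only, and $N$ is assumed to be large.

\emph{Step 1: the matrix.} Let $G$ be an $n\times N$ matrix with independent standard normal entries. For a fixed $z\ne0$, the probability that at least $n/2$ entries of $Gz$ have modulus below $10^{-3}\|z\|$ is at most $2^n10^{-3n/2}$. There are fewer than $9^n$ nonzero vectors in $\{0,\pm1\}^N$, and $18\cdot10^{-3/2}<1$. Moreover, $\PP\{\|G\|>\sqrt n+\sqrt N+t\}\le e^{-t^2/2}$ by~\cite[Theorem II.13]{DS01}. We can therefore fix $G$ with $\|G\|\le2\sqrt N$ such that, for every $z\in\{0,\pm1\}^N$, at least $n/2$ entries of $Gz$ have modulus at least $10^{-3}\|z\|$. Let the first $n$ rows of $M$ be $\mu G/(2\sqrt N)$, and let the others vanish. Then $\|M\|\le\mu$.

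Put $p_i(x)=\Phi(f_i(x_i)+(Mh(x))_i)$. Given $x(k)=x$, the outputs $y_i(k+1)$ are independent Bernoulli variables with means $p_i(x)$. Since $\|Mh(x)\|^2\le n/8$, at most $n/8$ entries of $Mh(x)$ lie outside $[-1,1]$. Let the outputs of $x$ and $\tilde x$ differ in $H$ places. For at least $n/4$ indices $i\le n$, the numbers $(Mh(x))_i$ and $(Mh(\tilde x))_i$ then lie in $[-1,1]$ and differ by at least $10^{-3}\mu\sqrt{H/N}/2$. Consequently,
\begin{equation}\label{eq:spread}
\|p(x)-p(\tilde x)\|_1\ge2\vartheta\sqrt{NH},\qquad\vartheta:=10^{-3}\mu\,\Phi'(1)/32.
\end{equation}

\emph{Step 2: two copies of the network.} Given a stepwise coupling, construct $(x,\tilde x,\hat x)$ recursively, starting from $x(0)=\tilde x(0)=0$ and $\hat x(0)\sim\hat\pi$. First draw $\hat x(k+1)$ from $\hat T(\cdot\,|\,\hat x(k))$. Then draw $x(k+1)$ from its conditional law under the coupling, given $x(0),\ldots,x(k)$ and $\hat x(0),\ldots,\hat x(k+1)$. Draw $\tilde x(k+1)$ independently by the same rule. Both $(x,\hat x)$ and $(\tilde x,\hat x)$ have the law of the given coupling. Let $\cH_k$ be the past of the triple. Given $\cH_k$, the states $x(k+1)$ and $\tilde x(k+1)$ have laws $T(\cdot\,|\,x(k))$ and $T(\cdot\,|\,\tilde x(k))$, and they are conditionally independent given $\hat x(k+1)$.

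Put $H_k=\|y(k)-\tilde y(k)\|_1$ and $D_k=\|p(x(k))-p(\tilde x(k))\|_1$. The hypothesis and the triangle inequality give $\E H_{T_d}\le2cN$. Let $s_i$ be the sign of $p_i(x(k))-p_i(\tilde x(k))$. Then
\[
H_{k+1}\ge\sum_is_iy_i(k+1)-\sum_is_i\tilde y_i(k+1),
\]
and the right side has conditional mean $D_k$. Applying Hoeffding's inequality to each sum separately, we obtain
\begin{equation}\label{eq:hoef}
\E[H_{k+1}|\cH_k]\ge D_k,\qquad\PP\{H_{k+1}\le D_k/2\,|\,\cH_k\}\le2e^{-D_k^2/(8N)}.
\end{equation}

\emph{Step 3: disagreements spread and persist.} Choose a constant $h_0\ge1$ with $\sum_{j\ge0}2\exp(-\vartheta^22^jh_0/2)\le1/8$. Put
\[
\tau=\min\{k:H_k\ge h_0\},\qquad t_j=\min\{2^jh_0,\vartheta^2N/4\}.
\]
We have $t_{j+1}\le2t_j\le\vartheta\sqrt{Nt_j}$. By \eqref{eq:spread} and \eqref{eq:hoef}, on the event $H_k\ge t_j$ the conditional probability that $H_{k+1}<t_{j+1}$ is at most $2e^{-\vartheta^2t_j/2}$. Take $c\le\vartheta^4/16$. On $\{\tau<\infty\}$, the conditional probability that $H_{\tau+j}\ge t_j$ for all $j\le T_d$ is then at least
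\[
1-\tfrac18-2T_de^{-\vartheta^4N/8}\ge\tfrac34.
\]
If $\tau\le T_d/2$, then $T_d-\tau\ge\log_2N$, and so $t_{T_d-\tau}=\vartheta^2N/4$. It follows that $2cN\ge\frac3{16}\vartheta^2N\,\PP\{\tau\le T_d/2\}$. Taking also $c<3\vartheta^2/64$, we conclude that
\begin{equation}\label{eq:tau}
\PP\{\tau\le T_d/2\}<\tfrac12.
\end{equation}

\emph{Step 4: a finite abstraction creates disagreements.} The map $x\mapsto\Phi(\arctan(x)/(4\pi))$ has derivative at least a constant times $1/(1+x^2)$. Given $\cH_k$, the variables $p_i(\tilde x(k+1))$ for $i>n$ are therefore independent, with densities bounded by an absolute constant $C$.

The values of $\hat x(k+1)$ with conditional probability below $1/(8S)$ have total probability at most $1/8$. Given any other value, the vector $(p_i(\tilde x(k+1)))_{i>n}$ is independent of $x(k+1)$ and has density at most $8SC^n$. An $\ell^1$ ball of radius $n\zeta$ in $\R^n$ has volume $(2n\zeta)^n/n!\le(2e\zeta)^n$. With $\zeta:=S^{-1/n}/(4eC)$, we get
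\begin{equation}\label{eq:seed}
\PP\{D_{k+1}\ge n\zeta\,|\,\cH_k\}\ge1-\tfrac18-8\cdot2^{-n}\ge\tfrac34.
\end{equation}

\emph{Step 5: conclusion.} Suppose that $n\zeta\ge8\sqrt N$. By \eqref{eq:seed} and \eqref{eq:hoef}, we would have $H_2\ge4\sqrt N\ge h_0$ with probability at least $\frac34(1-2e^{-8})$, contradicting \eqref{eq:tau}. Hence $\zeta<16/\sqrt N$.

Next, recall that $H_k\le N$. If $D_{k+1}\ge n\zeta$, the first bound in \eqref{eq:hoef} shows that $H_{k+2}\ge1$ with conditional probability at least $\zeta/2$. In that case $D_{k+2}\ge2\vartheta\sqrt N$ by \eqref{eq:spread}, so $H_{k+3}\ge\vartheta\sqrt N\ge h_0$ with conditional probability at least $\vartheta/\sqrt N$. Thus
\[
\PP\{H_{k+3}\ge h_0\,|\,\cH_k\}\ge\frac{3\vartheta\zeta}{8\sqrt N}.
\]
At least $T_d/12$ disjoint blocks of three steps fit into $[0,T_d/2]$. By \eqref{eq:tau}, we have $\exp(-\vartheta\zeta T_d/(32\sqrt N))>1/2$, and so $\zeta<32\sqrt N/(\vartheta T_d)$.

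The two bounds on $\zeta$ give, for a constant $c_1>0$,
\[
S^{1/n}\ge c_1\max\{\sqrt N,T_d/\sqrt N\}\ge c_1\max\{N,T_d\}^{1/2}.
\]
This is \eqref{eq:lower} once $c\le c_1^2$. The last assertion follows by taking $T_d=\lfloor e^{cN}\rfloor$.
\end{proof}

\end{document}
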